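# Answer Set Solving with Unbounded Weights: A Classification by Treewidth and Excluded Minors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic programming on tree decompositions solves answer set programs with disjunctive, choice, weight and optimization rules, but its known running time is exponential in the bounds of the weight rules. We study when this can be avoided. We give a table algorithm that counts optimal answer sets in time polynomial in these bounds, provided that the incidence treewidth and the connectivity between any two weight rules are bounded. Matching hardness results yield two classifications of the consistency problem. The first is by incidence treewidth. With unary weights, the problem is polynomial up to treewidth 2 and NP-complete for every fixed treewidth from 3 on. With binary weights, it is polynomial at treewidth 1, NP-complete at 2, and $\Sigma_2^p$-complete from 3 on. The second concerns programs made of modules with at most $c$ atoms and rules each, for fixed $c\ge 25$. We classify every minor-closed class of module graphs as polynomial, NP-complete or $\Sigma_2^p$-complete. With unary weights and at most one weight rule per module, the polynomial classes are, unless P = NP, exactly those that exclude some $K_{2,m}$ and some outerplanar graph.

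## 1 Introduction

Many hard problems become tractable when the input has small treewidth. For problems with purely local constraints, treewidth often marks the exact limit: a minor-closed class of graphs either has bounded treewidth or contains all planar graphs [18], and planar instances tend to be hard. Arithmetic changes this picture, since a single vertex can then carry a large number across a separator.

Answer set programming (ASP) combines arithmetic, in the form of weight rules, with a minimality condition. Jakl et al. [11] showed that disjunctive programs without weight rules are tractable for bounded treewidth. Pichler et al. [17] showed the same for programs with unary weights but without disjunction, and proved NP-hardness for binary weights. Fichte, Hecher, Morak and Woltran [8] treated both features together. For incidence treewidth $k$ and largest rule bound $\ell$, their algorithm takes time $2^{2^{k+2}\ell^{k+1}}$ per node of the decomposition. This is exponential in $\ell$ for every $k$, so a single cardinality rule over the whole instance destroys the guarantee. The structural lower bounds of Hecher and Kiesel [10] concern disjunction without weights. These results leave open which structures make the full language tractable when weights are unbounded.

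In this paper, we answer this question for every value of the incidence treewidth and for every minor-closed class of module graphs. On the algorithmic side, we delete dominated counterwitnesses from the tables of [8]. We prove that the number of surviving counterwitnesses is bounded independently of the weights. The bound depends only on the treewidth and on the *linkage*, which measures how well two weight rules are connected. Programs of treewidth 2 have linkage at most 2, and this leads to the exact treewidth thresholds (Theorem 3).

We then consider programs that consist of modules of bounded size, such as groundings with a constant number of atoms and rules for each vertex of an input graph. For every size bound $c\ge25$ we obtain a complete classification (Theorem 4). The most delicate case has unary weights and one weight rule per module. Here hardness has exactly two sources. One is $K_{2,m}$, where two weight rules interact through many modules. The other is the class of outerplanar graphs, where no two modules are joined by four internally disjoint paths, but weight rules can relay numbers to each other. To show that there is no third source, we prove that high edge-connectivity in a $K_{2,m}$-minor-free graph forces an exponentially large outerplanar minor (Theorem 2).

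## 2 Formal Background

### 2.1 Answer Set Programming

We use the ground language of [8]. A rule $r$ has a head $H_r$, a positive body $B_r^+$ and a negative body $B_r^-$, which are pairwise disjoint sets of atoms. There are four kinds of rules. For sets of atoms $C\subseteq M$, we state directly when $C$ satisfies the reduct of $r$, written $C\models r^M$.

- A *disjunctive rule* $a_1\vee\dots\vee a_i\leftarrow B$ requires $H_r\cap C\ne\emptyset$, or $B_r^+\not\subseteq C$, or $B_r^-\cap M\neq\emptyset$. The head may be empty.
- A *choice rule* $\{a_1;\dots;a_i\}\leftarrow B$ requires $H_r\cap M\subseteq C$, or $B_r^+\not\subseteq C$, or $B_r^-\cap M\neq\emptyset$.
- A *weight rule* $H_r\leftarrow \mathrm{bnd}(r)\le\{l_1=w_1,\dots,l_n=w_n\}$ has $|H_r|\le1$, and its bound and weights are non-negative integers. It requires that $H_r\cap C\neq\emptyset$ or that the total weight of $(B_r^+\cap C)\cup(B_r^-\setminus M)$ is less than $\mathrm{bnd}(r)$.
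- An *optimization rule* consists of one literal and a cost. It is always satisfied.

A set $M$ is a *model* of a program $\Pi$ if $M\models r^M$ for all $r\in\Pi$. A *counterwitness* for $M$ is a set $C\subsetneq M$ with $C\models r^M$ for all $r\in\Pi$. An *answer set* is a model without a counterwitness. Its cost is the total cost of the optimization rules whose literal it makes true.

The problem Cons asks whether an answer set exists. It belongs to $\Sigma_2^p$. The problem #AspO asks for the number of answer sets of minimum cost. The terms *unary* and *binary* refer to the encoding of weights and bounds. Costs may always be binary. We write $\|\Pi\|$ for the input size and $\ell$ for the maximum of 3 and all bounds.

**Example 1.** Take numbers $w_1,\dots,w_n$ with sum $W$, and a target $T\le W$. Following the saturation technique of Eiter and Gottlob [7], let $\Pi_0$ consist of
$$a_i\vee\bar a_i\leftarrow,\qquad a_i\leftarrow s,\qquad \bar a_i\leftarrow s\qquad(1\le i\le n),$$
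the constraint $\leftarrow\neg s$, and
$$r_1:\ s\leftarrow T+1\le\{a_i=w_i\}_i,\qquad r_2:\ s\leftarrow W-T+1\le\{\bar a_i=w_i\}_i .$$
The only model is the set of all atoms. A counterwitness must omit $s$ and keep at least one atom of each pair, and we may assume that it keeps exactly one. The set $Y=\{i\mid a_i\in C\}$ then satisfies $w(Y)\le T$ and $W-w(Y)\le W-T$. Hence $\Pi_0$ has an answer set if and only if no subset sums to $T$.

### 2.2 Tree Decompositions and Minors

Graphs are simple unless stated otherwise. A *tree decomposition* (TD) of a graph assigns a bag $\chi(t)$ of vertices to each node $t$ of a rooted tree. Each edge must lie in a bag, and the bags containing a given vertex must form a nonempty subtree. The *treewidth* is the least $k$ for which there is a TD with bags of size at most $k+1$.

In a *nice* TD, the root and the leaves have empty bags. Every non-leaf node introduces one vertex, removes one vertex, or joins two children with the same bag as its own. A nice TD of optimal width $k$ can be computed in time $2^{O(k^3)}$ times the size of the graph [3]. Adding pendant vertices, subdividing edges, or adding a path parallel to an edge does not increase a treewidth of at least 2.

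A *minor* is obtained by deleting vertices and edges and contracting edges. A minor-closed class *excludes* a graph if it does not contain it. A minor-closed class that excludes a planar graph has bounded treewidth [18]. Graphs of treewidth at most 2 have no $K_4$ minor and have a vertex of degree at most 2. A *star* is a graph $K_{1,m}$.

### 2.3 Graph Representations of Programs

The *incidence graph* $I(\Pi)$ has the atoms and rules as vertices and joins each rule to its atoms. The treewidth of a program always means that of $I(\Pi)$.

The *dependency digraph* has an arc from $a$ to $a'$ whenever $a\in B_r^+$ and $a'\in H_r$ for some rule $r$. For a weight rule $r$, let $R_r$ be the set of atoms in $B_r^+$ that are reachable from the head of $r$. The *recursion graph* $I^*(\Pi)$ is the spanning subgraph of $I(\Pi)$ that joins each disjunctive or choice rule to $H_r\cup B_r^+$, and each weight rule to $H_r\cup R_r$.

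**Definition 1.** The *linkage* $\kappa(\Pi)$ is the largest number of paths in $I^*(\Pi)$ that join the same two distinct weight rules and pairwise share only vertices that are weight rules. It is 0 if there are fewer than two weight rules.

**Definition 2.** A *$(b,c)$-partition* of $\Pi$ divides the vertices of $I(\Pi)$ into *modules*. Each module has at most $c$ vertices, of which at most $b$ are weight rules. Two modules are adjacent in the *module graph* if an edge of $I(\Pi)$ runs between them.

Rules may be arbitrarily long, since they can mention atoms of all neighboring modules.

**Example 2.** The program $\Pi_0$ has linkage $n+1$. Its treewidth is at most 3: up to subdivisions and a pendant vertex, $I(\Pi_0)$ is covered by a central bag $\{s,r_1,r_2\}$ with one branch $\{s,r_1,r_2,a_i\}$, $\{s,r_2,a_i,\bar a_i\}$ for each $i$.

Form one module for each $i$, one for $r_2$, and one for $s$, $r_1$ and the constraint. The module graph is $K_{2,n}$ plus an edge between the two hubs, which is a minor of $K_{2,n+1}$. Merging the hubs gives a star whose center has two weight rules.

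## 3 ASP via Dynamic Programming with Pruned Tables

Our algorithm follows the scheme of witnesses, counterwitnesses and rule-states in [8], with two changes. Non-recursive atoms of weight rules are evaluated in the witness only. In addition, dominated entries are deleted, as in the knapsack algorithm of Nemhauser and Ullmann [16].

### 3.1 The Table Algorithm

For $C\subseteq M$, we say that $(M,C)$ *passes* a rule $r$ if $C\models r^M$ holds after the following change: in a weight rule, an atom of $B_r^+\setminus R_r$ counts whenever it belongs to $M$. The next lemma is a variant of the componentwise minimality check of Leone et al. [15].

**Lemma 1.** *For a model $M$, the following are equivalent:*

1. *$M$ has a counterwitness.*
2. *$M$ has a counterwitness $C$ such that $M\setminus C$ lies in one strongly connected component of the dependency digraph.*
3. *For some $C\subsetneq M$, the pair $(M,C)$ passes all rules.*

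*Proof.* See Appendix A.1. ∎

Given $(M,C)$, every edge $ar$ of $I(\Pi)$ makes a *contribution* to $r$. The contribution is 0 except in the following cases.

| Rule $r$ | Contribution of $a$ | Accepting states |
|---|---|---|
| disjunctive | 2 if $a\in(H_r\cap C)\cup(B_r^+\setminus C)\cup(B_r^-\cap M)$ | 2 |
| choice | 2 if $a\in(B_r^+\setminus C)\cup(B_r^-\cap M)$; 1 if $a\in H_r\cap(M\setminus C)$ | 0 and 2 |
| weight | $-\infty$ if $a\in H_r\cap C$; its weight if $a\in(R_r\cap C)\cup((B_r^+\setminus R_r)\cap M)\cup(B_r^-\setminus M)$ | less than $\mathrm{bnd}(r)$ |
| optimization | none | 0 |

Contributions are combined into a *state*, starting from 0. For a weight rule we add them and truncate the sum at $\mathrm{bnd}(r)$. For all other rules, called *ordinary*, we take the maximum. Thus $(M,C)$ passes $r$ exactly if the state obtained from all edges at $r$ is accepting. For fixed $M$, only contributions of edges of $I^*(\Pi)$ depend on $C$.

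Fix a nice TD of $I(\Pi)$ of width $k$. For a node $t$, let $V_{<t}$ be the set of vertices removed at or below $t$. Let $E_{<t}$ be the set of edges with an end in $V_{<t}$, and let $\mathrm{at}_{\le t}$ be the set of atoms in $V_{<t}\cup\chi(t)$. The state of a rule *at $t$* combines its edges in $E_{<t}$.

A pair $C\subseteq M\subseteq\mathrm{at}_{\le t}$ is *valid* if all rules in $V_{<t}$ have accepting states. We call $M$ a *witness* if $(M,M)$ is valid. The *signature* of a valid pair is
$$\langle C\cap\chi(t),\ \rho,\ f\rangle ,$$
where $\rho$ lists the states of the rules in $\chi(t)$, and the flag $f$ is 1 if $M\setminus C$ meets $V_{<t}$ and 0 otherwise. A signature *dominates* another if its states of weight rules are componentwise at most as large and all other entries are equal.

The *row* of a witness $M$ is $\langle M\cap\chi(t),\mathcal S\rangle$, where $\mathcal S$ consists of the minimal signatures of valid pairs $(M,C)$ under dominance. The table at $t$ contains the rows of all witnesses. With each row we store the least cost of a witness having this row, and the number of such witnesses attaining it. Here we charge only optimization rules whose edge lies in $E_{<t}$.

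**Algorithm 1.** Visit the nodes bottom-up.

1. *Leaf.* Create the row $\langle\emptyset,\{\langle\emptyset,\emptyset,0\rangle\}\rangle$ with cost 0 and count 1.
2. *Introduce a rule.* Give it state 0 in every signature.
3. *Introduce an atom $a$.* Keep each row. Also create a copy with $a\in M$, in which every signature occurs once with $a\in C$ and once with $a\notin C$.
4. *Remove a vertex $v$.* Add the contributions and costs of the edges between $v$ and $\chi(t)$. If $v$ is a rule, delete the signatures in which its state is not accepting. If $v$ is an atom in $M\setminus C$, set the flag to 1. Then drop the entries for $v$.
5. *Join.* Combine each pair of child rows with the same first entry, adding costs and multiplying counts. For each pair of their signatures with the same first entry, combine the states and take the maximum of the flags.

After each step, keep only the minimal signatures of each row. Discard a row if it has no signature with first entry $M\cap\chi(t)$ and flag 0. Merge equal rows by keeping the least cost and adding the counts for this cost.

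**Proposition 1.** *Algorithm 1 computes the tables defined above. At the root, a row without a signature of flag 1 exists if and only if $\Pi$ has an answer set. Its count is then the number of optimal answer sets.*

*Proof.* An introduced vertex has no edge in $E_{<t}$. At a removal node, the new edges of $E_{<t}$ are exactly those in Step 4. At a join, $V_{<t}$ and $E_{<t}$ are the disjoint unions of the corresponding sets of the children. So, without pruning, each step turns the full signature sets at the children into the full signature set at $t$.

Every step is monotone. If a signature $x$ dominates $y$, and $y$ produces $y'$, then $x$ produces a signature that dominates $y'$. Hence pruning the input of a step does not change the minimal elements of its output.

A signature with first entry $M\cap\chi(t)$ and flag 0 can only come from $C=M$. It is therefore never pruned, and it is present exactly if $M$ is a witness. Each witness at $t$ arises from a unique child witness, or a unique pair of child witnesses, so costs and counts are correct. At the root, the witnesses are the models of $\Pi$, and Lemma 1 gives the claim. ∎

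### 3.2 Bounding the Tables by Linkage

Pruning need not help. For $\Pi_0$, a row can contain exponentially many pairs of states of $r_1$ and $r_2$ with the same sum, and these are incomparable. The next lemma shows that this requires large linkage. Put
$$p(k,\kappa):=(2k+3)^{k(\kappa+1)+2}.$$

**Lemma 2.** *If $\Pi$ has linkage $\kappa$, every row has at most $p(k,\kappa)$ signatures, whatever the weights are.*

*Proof.* Fix a node $t$ and a witness $M$. Let $r_1,\dots,r_q$ be the weight rules in $\chi(t)$. If $q=0$, there are at most $2\cdot3^{k+1}$ signatures. So let $1\le q\le k+1$.

By Menger's theorem, any two weight rules can be separated in $I^*(\Pi)$ by at most $\kappa$ vertices, none of which is a weight rule. Start with $Z=\emptyset$. While two of the $r_i$ lie in the same component of $I^*(\Pi)-Z$, add such a separator to $Z$. This happens at most $q-1$ times, so $|Z|\le k\kappa$. We can now partition the vertices outside $Z$ into sets $U_1,\dots,U_q$ such that $r_i\in U_i$ and no edge of $I^*(\Pi)$ joins two different sets.

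The *type* of a valid pair $(M,C)$ records:

- the set $C\cap(Z\cup\chi(t))$, the states at $t$ of the ordinary rules in $Z\cup\chi(t)$, and the flag;
- for each rule $r\in Z$ with positive state, the least $i$ such that an edge $ar\in E_{<t}$ with $a\in U_i\cup Z$ attains this state;
- if the flag is 1, the least $i$ such that $U_i\cup Z$ meets $(M\setminus C)\cap V_{<t}$.

There are at most $3^{k+1}(2q+1)^{|Z|}(q+1)\le p(k,\kappa)$ types. It suffices to find, for each type, one valid pair whose signature dominates all signatures of that type.

Among the pairs of the given type, let $(M,C_i)$ minimize the state of $r_i$. All $C_i$ agree on $Z$. Let $C$ be the set that agrees with $C_i$ on $U_i\cup Z$ for every $i$.

A rule in $U_i$ has all its neighbors in $I^*(\Pi)$ inside $U_i\cup Z$. So it has the same state under $C$ as under $C_i$. A rule in $Z$ is ordinary. Each of its contributions under $C$ also occurs under some $C_i$, and hence is at most the recorded state. The recorded index ensures that this state is attained. The same argument applies to the flag.

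Therefore $(M,C)$ is valid. Its signature has the recorded bag atoms, ordinary states and flag, and it minimizes the states of all $r_i$ simultaneously. ∎

**Theorem 1.** *Let $\Pi$ have treewidth $k$ and linkage $\kappa$, and let $p=p(k,\kappa)$.*

1. *Cons and #AspO can be solved in time $\ell^{O((k+1)p)}\cdot\|\Pi\|^{O(1)}$.*
2. *Given a nice TD of width $k$, one can test whether a given set is an answer set in time polynomial in the input size and in $\min\{p,(\ell+2)^{k+1}\}$, even with binary weights.*

*Proof.* There are at most $S=2(\ell+2)^{k+1}$ possible signatures at a node. By Lemma 2, a table has at most $2^{k+1}(S+1)^p$ rows. Each step is polynomial in the table sizes, and all costs and counts have polynomially many bits. This proves (1). For (2), we compute at each node only the row of the given set. It has at most $\min\{p,S\}$ signatures. ∎

The algorithm does not need to know the linkage or the separators.

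### 3.3 Graphs of Small Linkage

**Proposition 2.** *Programs of treewidth at most 2 have linkage at most 2.*

*Proof.* We first show that no two weight rules $r,r'$ are joined by three internally disjoint paths in $I^*(\Pi)$. Let $a$ be the first atom on one such path from $r$. Then $a\in H_r\cup R_r$. So there is a walk from $r$ to $a$ in $I(\Pi)$ that leaves every rule through a head atom. Consider its part after the last visit to $\{r,r'\}$. It shows that $a$ lies in a component of $I(\Pi)-\{r,r'\}$ that contains the head of $r$ or of $r'$.

There are at most two such components, so two of the three paths run through the same one. A shortest path in $I(\Pi)-\{r,r'\}$ between the interiors of two of the three paths then completes a subdivision of $K_4$. This is impossible.

Now suppose that $\kappa(\Pi)\ge3$. Three paths as in Definition 1 form a flow of value 3 with one unit per edge. Delete directed cycles and isolated vertices, and suppress all vertices with exactly one incoming and one outgoing edge. What remains is an acyclic directed multigraph on weight rules, with minimum degree at least 3.

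Its underlying simple graph has treewidth at most 2, and hence a vertex with at most two neighbors. So there are two parallel edges, both directed from some $u$ to some $v$. The net flow out of any vertex set is $0$ or $\pm3$, so these two edges alone cannot separate $u$ from $v$. This gives three internally disjoint paths between $u$ and $v$, a contradiction. ∎

For module graphs we need a result on edge-connectivity. Let $F_0$ be a single edge, whose ends are called *poles*. To obtain $F_{j+1}$, take two copies of $F_j$, identify a pole of one with a pole of the other, and join the two remaining poles by an edge. These are the new poles. The graph $F_j$ has $2^j+1$ vertices and is a subgraph of $F_{j+1}$ with the same poles. Every outerplanar graph is a subgraph of some $F_j$: extend it to a triangulated polygon and use induction, starting from a boundary edge.

**Theorem 2.** *For every $m\ge2$ there is a constant $d_m$ with the following property. If a graph has no $K_{2,m}$ minor and two of its vertices are joined by more than $d_m\,j$ edge-disjoint paths, then it has an $F_j$ minor.*

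*Proof (Idea).* Apart from boundedly many exceptions, the neighbors of one end vertex are arranged in chains, with consecutive neighbors joined by two-terminal pieces. In each chain we cut the simpler of two consecutive pieces and recurse into it. The depth of the recursion is bounded by the largest $j$ for which there is an $F_j$ minor, and its width is bounded in terms of $m$. The full proof is in Appendix A.2. ∎

Theorem 2 is a finite, quantitative counterpart of Kurkofka's theorem [13] on the unavoidable minors of infinitely edge-connected graphs, one of which is the Farey graph. For the structure of $K_{2,m}$-minor-free graphs, see Ding [6]. Trees with few leaves, which our proof uses, also appear in [4].

**Corollary 1.** *Fix $c$ and a minor-closed class $\mathcal G$ that excludes some $K_{2,m}$. Programs with a $(1,c)$-partition whose module graph lies in $\mathcal G$ have bounded treewidth and linkage $O(\log\|\Pi\|)$. If $\mathcal G$ also excludes an outerplanar graph, their linkage is bounded.*

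*Proof.* Since $K_{2,m}$ is planar, $\mathcal G$ has bounded treewidth. Replacing modules by their vertices multiplies bag sizes by at most $c$.

Choose $j$ such that the module graph has no $F_j$ minor. We can always take $j=O(\log\|\Pi\|)$, and in the second case we can take a constant. Two weight rules lie in different modules. By Theorem 2 and Menger's theorem, these modules are separated by at most $d_mj$ edges. They correspond to at most $c^2d_mj$ edges of $I(\Pi)$. The paths in Definition 1 are edge-disjoint, because every edge contains an atom. Hence $\kappa(\Pi)\le c^2d_mj$. ∎

## 4 Complexity Classification

We now state the two classifications. Section 4.1 supplies the hard cases, and Section 4.2 completes the proofs.

**Theorem 3.** *For programs of incidence treewidth at most $k$, with $k$ fixed, Cons has the following complexity.*

| | $k=1$ | $k=2$ | $k\ge3$ |
|---|---|---|---|
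| unary | in P | in P | NP-complete |
| binary | in P | NP-complete | $\Sigma_2^p$-complete |

*With unary weights and $k\le2$, #AspO is polynomial as well. NP-hardness for $k=3$ holds even if all weights are 1.*

The NP-hardness at treewidth 1 in [17] uses constraints with both a lower and an upper bound. Such a constraint is not a single rule of the present language.

**Theorem 4.** *Fix a minor-closed class $\mathcal G$ and integers $b\ge0$ and $c\ge25$. For programs given with a $(b,c)$-partition whose module graph lies in $\mathcal G$, Cons has the following complexity.*

| | in P if $\mathcal G$ excludes | $\Sigma_2^p$-complete if $\mathcal G$ contains |
|---|---|---|
| $b=0$ | a planar graph | all planar graphs |
| $b=1$, unary | some $K_{2,m}$ and an outerplanar graph | all planar graphs |
| $b=1$, binary | a star | all $K_{2,m}$ |
| $b\ge2$, unary | a star | all planar graphs |
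| $b\ge2$, binary | a star | all stars |

*In all remaining cases, Cons is NP-complete. In all cases listed as in P, Algorithm 1 solves both Cons and #AspO in polynomial time.*

### 4.1 Hard Cases

The first part of the next proposition uses an encoding that essentially appears in [1]. The second adapts the Sidon-set idea from the hardness proof for knapsack interdiction in [5].

**Proposition 3.** *Cons is $\Sigma_2^p$-hard with binary weights and NP-hard with unary weights under each of the following restrictions:*

1. *the treewidth is at most 3;*
2. *there is a $(1,8)$-partition whose module graph is a minor of some $K_{2,m}$;*
3. *there is a $(2,8)$-partition whose module graph is a star.*

*Under the first restriction, NP-hardness holds with all weights equal to 1.*

*Proof.* *Binary weights.* The following problem is $\Sigma_2^p$-complete [2]. We are given non-negative integers, divided into existential and universal ones, and a target $T$. We ask for a subset of the existential numbers that no subset of the universal numbers completes to the sum $T$. We may assume $T\le W$.

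Take $\Pi_0$ and omit $a_i\leftarrow s$ and $\bar a_i\leftarrow s$ for existential $i$. An answer set contains $s$, both atoms of each universal pair, and, by minimality, exactly one atom of each existential pair. As in Example 1, such a set has a counterwitness exactly if the existential choice can be completed to $T$. Example 2 verifies the three restrictions.

*Unary weights.* We reduce from the problem of finding an independent set of size at least $q\le n$ in a graph on $\{1,\dots,n\}$. Create an item for each vertex $i$, of size
$$w_i=7n^3+2ni^2+i,$$
and put $T=1+2\sum_iw_i$. Create an item of size $T-w_i-w_j$ for each edge $ij$, and one extra item of size $T-1$.

A set of items of total size $T$ contains exactly one non-vertex item, since each of these exceeds $T/2$ and the vertex items sum to less than $T$. It cannot be the extra item, so it is an edge $ij$. The vertex items in the set then sum to $w_i+w_j\in[14n^3,20n^3]$, so there are exactly two of them. Their total size determines the sum and the sum of squares of their indices. Hence they are $i$ and $j$.

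Build $\Pi_0$ for all items $x$, with total size $W$. For each vertex $i$, add $\{g_i\}\leftarrow$ and $\bar a_i\leftarrow\neg g_i$. Replace $r_2$ by
$$s\leftarrow (n+1)(W-T+1)+q\le\{\bar a_x=(n+1)w_x,\ g_i=1\}_{x,i}.$$
Models correspond to vertex sets $X=\{i\mid g_i\in M\}$, with all other atoms true. A counterwitness exists exactly if there is a set $Y$ of items whose vertex items lie in $X$ and which satisfies
$$w(Y)\le T\qquad\text{and}\qquad (n+1)\,(T-1-w(Y))<q-|X|.$$
The second inequality always holds for $w(Y)=T$ and never holds for $w(Y)\le T-2$. For $w(Y)=T-1$, which the extra item attains, it holds exactly if $|X|<q$. So the answer sets correspond to the independent sets of size at least $q$.

The new vertices form paths parallel to the edges $\bar a_ir_2$, with pendant choice rules. The treewidth thus remains at most 3, and the module of an item has at most 8 vertices.

Finally, we can replace a weighted atom $a=w$ by $w$ fresh atoms $a'$ of weight 1, each with a rule $a'\leftarrow a$. A counterwitness must keep the copies if it keeps $a$, and may drop them otherwise. So the analysis is unchanged. In the graph, an edge is replaced by parallel paths. ∎

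The next reduction uses logarithmically many universal bits to address a clause, an idea from [14]. Modules of bounded size cannot store the address. Instead, we let it circulate as a flow.

**Proposition 4.** *With unary weights, Cons is NP-hard for programs with a $(1,25)$-partition whose module graph is outerplanar.*

*Proof.* Let $\varphi$ be a 3-CNF formula. By repeating clauses, we may assume that they are numbered $0,\dots,2^j-1$, where $j\ge1$. Number the $n=3\cdot2^j$ literal occurrences from 0, so that the occurrences of each variable are consecutive.

*The graph.* The vertices are the integers modulo $n2^j$. For $0\le h<j$ and each multiple $v$ of $2^h$, there is an arc $e$ of *level* $h(e)=h$ from $v$ to $v+2^h$. The arcs of each level form a directed cycle. With the vertices on a circle, no two arcs cross, so the underlying graph is outerplanar.

Occurrence $i$ *owns* the vertices $i2^j+1,\dots,i2^j+2^j$. Among them are $v_{i,h}=i2^j+2^h$ for $0\le h\le j$. For $h<j$, an arc $e_{i,h}$ of level $h$ leads from $v_{i,h}$ to $v_{i,h+1}$. Let $\beta(i,h)$ be bit $h$ of the number of the clause containing occurrence $i$.

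*The check.* Given an assignment for $\varphi$, consider Boolean unknowns $y_e$ and $z_{i,h}$ subject to the following conditions.

(a) At every vertex $v$,
$$\sum_{e\text{ into }v}2^{h(e)}y_e\ \le\sum_{e\text{ out of }v}2^{h(e)}y_e .$$

(b) For every occurrence $i$: if its literal is true, then $z_{i,0}=1$; if $z_{i,h}=1$ and $y_{e_{i,h}}=\beta(i,h)$, then $z_{i,h+1}=1$; and $z_{i,j}=0$.

Summed over all vertices, both sides of (a) are equal. So (a) forces equality at every vertex. At a vertex, each level that occurs has one incoming and one outgoing arc. By uniqueness of binary expansions, (a) therefore holds exactly if $y$ is constant on every level, that is, if $y$ encodes a clause number. Then (b) can be satisfied exactly if this clause has no true literal. Hence the system is solvable if and only if the assignment falsifies $\varphi$.

*The program.* At each vertex $v$, place atoms $g_v,s_v$ and the rules
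$$\{g_v\}\leftarrow,\qquad s_{v+1}\leftarrow s_v,\qquad \leftarrow\neg s_v .$$
If $v$ and $v+1$ are owned by occurrences of the same variable, add $\leftarrow g_v,\neg g_{v+1}$ and $\leftarrow\neg g_v,g_{v+1}$ at $v$.

Place $z_{i,h}$ at $v_{i,h}$. Place $y_e$ at the end of $e$ that is not a multiple of $2^{h(e)+1}$. Each vertex receives at most three unknowns. For an unknown $\xi$ at $v$, add atoms $\xi^0,\xi^1$ and the rules
$$\xi^0\vee\xi^1\leftarrow,\qquad\xi^0\leftarrow s_v,\qquad\xi^1\leftarrow s_v .$$

The remaining rules derive $s_v$ when a condition is violated. For (a), we use one weight rule with head $s_v$. It contains $y_e^1$ for incoming arcs and $y_e^0$ for outgoing arcs, with weight $2^{h(e)}$. Its bound is $1+\sum_{e\text{ out of }v}2^{h(e)}$. For (b), we use
$$s_v\leftarrow z_{i,0}^0,\,g_v\qquad\quad s_v\leftarrow z_{i,h}^1,\,y_{e_{i,h}}^{\beta(i,h)},\,z_{i,h+1}^0\qquad\quad s_v\leftarrow z_{i,j}^1$$
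at $v=v_{i,0}$, $v_{i,h}$ and $v_{i,j}$, respectively. For a negative occurrence, we write $\neg g_v$ in place of $g_v$.

The module at $v$ has at most 7 atoms and rules for $g_v$ and $s_v$, at most 15 for the unknowns, one weight rule, and at most two rules for (b). Every rule mentions only atoms at its own vertex or at neighbors. All weights and bounds are at most $2^j$, so the reduction is polynomial.

Models correspond to assignments for $\varphi$, with all atoms other than the $g_v$ true. A counterwitness keeps the chosen $g_v$. It omits every $s_v$, since keeping one would force the whole model. It keeps at least one atom of each unknown, and we may assume exactly one. So a counterwitness exists exactly if (a) and (b) are solvable. The answer sets thus correspond to the satisfying assignments of $\varphi$. ∎

**Proposition 5.** *For programs with a single weight rule, the following hold.*

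1. *With binary weights, Cons is NP-hard for $(1,8)$-partitions whose module graph is a star.*
2. *With unary weights, Cons is W[1]-hard when parameterized by treewidth.*

*Proof.* Suppose that items of sizes $w_i$, with total size $qB$, are to be divided into $q$ bins of load exactly $B$. For $q=2$ and binary sizes, this is the NP-hard Partition problem. With unary sizes it is W[1]-hard for the parameter $q$, by padding the bin packing instances of [12] with unit items.

Use a central module with the atoms $s,p_1,\dots,p_q$ and the rules
$$p_1\vee\dots\vee p_q\leftarrow,\qquad p_j\leftarrow s,\qquad\leftarrow\neg s,\qquad s\leftarrow B\le\{a_i=w_i\}_i .$$
For each item $i$, use a module with the atoms $a_i,g_{i,1},\dots,g_{i,q}$ and the rules
$$g_{i,1}\vee\dots\vee g_{i,q}\leftarrow,\qquad a_i\leftarrow g_{i,j},\,p_j .$$
An answer set contains $s$, all $p_j$, all $a_i$, and exactly one $g_{i,j}$ for each $i$. A counterwitness omits $s$ and keeps some $p_j$, together with the $a_i$ assigned to bin $j$. It exists exactly if some bin has load less than $B$. The treewidth is $O(q)$, and for $q=2$ every module has at most 8 vertices. ∎

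By the second part, the degree of the polynomial in Theorem 1(1) must depend on $k$ even for linkage 0, unless FPT = W[1].

**Proposition 6.** *Cons is $\Sigma_2^p$-hard for programs without weight rules whose incidence graph is planar.*

*Proof.* See Appendix A.3. ∎

### 4.2 Proofs of the Classifications

*Proof of Theorem 3.* For unary weights and $k\le2$, combine Proposition 2 with Theorem 1(1). Theorem 1(2) gives membership in NP for unary weights and any fixed $k$, and for binary weights and $k=2$. Hardness for $k\ge3$ is Proposition 3.

For binary weights and $k=2$, we reduce from Partition with total size $2B$, as in [17]. Take the rules $a_i\vee\bar a_i\leftarrow$ and
$$f\leftarrow B+1\le\{a_i=w_i\}_i,\qquad \bar f\leftarrow B+1\le\{\bar a_i=w_i\}_i,\qquad\leftarrow f,\qquad\leftarrow\bar f .$$
The answer sets correspond to the equal splits. The incidence graph consists of parallel paths between the two weight rules and two pendant paths, so its treewidth is at most 2.

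Binary weights with $k=1$ are treated in Appendix A.4. ∎

*Proof of Theorem 4.* *Polynomial cases.* For $b=0$, apply Theorem 1(1) with $\kappa=0$. For $b=1$ and unary weights, apply it with Corollary 1.

If $\mathcal G$ excludes $K_{1,m}$, then the treewidth is bounded and every rule has at most $cm$ atoms. At a given node, a weight rule can then take at most $2^{cm}+1$ states, whatever its weights are. So the tables of Algorithm 1 have a bounded number of rows.

*$\Sigma_2^p$-complete cases.* For planar graphs, use Proposition 6 with singleton modules. For the graphs $K_{2,m}$ and for stars, use Proposition 3.

*Remaining cases.* With unary weights, $\mathcal G$ excludes a planar graph, so Theorem 1(2) gives membership in NP. If $b=1$, then $\mathcal G$ contains all $K_{2,m}$ or all outerplanar graphs, and hardness follows from Proposition 3 or 4. If $b\ge2$, then $\mathcal G$ contains all stars, and Proposition 3 applies.

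With binary weights, the only remaining case has $b=1$, with $\mathcal G$ containing all stars and excluding some $K_{2,m}$. Hardness is Proposition 5(1). By Corollary 1, $k$ is bounded and $\kappa=O(\log\|\Pi\|)$. Hence $p(k,\kappa)$ is polynomial in $\|\Pi\|$, and Theorem 1(2) gives membership in NP. ∎

## 5 Conclusion

We classified ASP with disjunction and unbounded weights for every incidence treewidth, and for every minor-closed class of module graphs when the module size bound is at least 25. With unary weights and one weight rule per module, the graphs $K_{2,m}$ and the outerplanar graphs mark the limit of tractability. Both have treewidth at most 2, so the limit lies far below that for programs without weights. A single table algorithm covers all polynomial cases of the module classification and also counts optimal answer sets.

Our bound on the degree of its running time is large, and we have not implemented it. The classification for smaller modules remains open. This includes arbitrary minor-closed classes of incidence graphs.

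## References

1. M. Alviano, W. Faber, M. Gebser. Rewriting recursive aggregates in answer set programming: back to monotonicity. *TPLP* 15, 2015.
2. P. Berman, M. Karpinski, L. Larmore, W. Plandowski, W. Rytter. On the complexity of pattern matching for highly compressed two-dimensional texts. *J. Comput. Syst. Sci.* 65, 2002.
3. H. L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM J. Comput.* 25, 1996.
4. N. Bousquet, T. Pierron, A. Wesolek. A note on highly connected $K_{2,\ell}$-minor free graphs. Preprint, 2023.
5. A. Caprara, M. Carvalho, A. Lodi, G. J. Woeginger. A study on the computational complexity of the bilevel knapsack problem. *SIAM J. Optim.* 24, 2014.
6. G. Ding. Graphs without large $K_{2,n}$-minors. Preprint, 2017.
7. T. Eiter, G. Gottlob. On the computational cost of disjunctive logic programming: propositional case. *Ann. Math. Artif. Intell.* 15, 1995.
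8. J. K. Fichte, M. Hecher, M. Morak, S. Woltran. Answer set solving with bounded treewidth revisited. *LPNMR*, 2017. arXiv:1702.02890.
9. L. M. Goldschlager. The monotone and planar circuit value problems are log space complete for P. *SIGACT News* 9, 1977.
10. M. Hecher, R. Kiesel. On the structural hardness of answer set programming: can structure efficiently confine the power of disjunctions? *AAAI*, 2024. arXiv:2402.03539.
11. M. Jakl, R. Pichler, S. Woltran. Answer-set programming with bounded treewidth. *IJCAI*, 2009.
12. K. Jansen, S. Kratsch, D. Marx, I. Schlotter. Bin packing with fixed number of bins revisited. *J. Comput. Syst. Sci.* 79, 2013.
13. J. Kurkofka. Every infinitely edge-connected graph contains the Farey graph or $T_{\aleph_0}*t$ as a minor. *Math. Ann.* 382, 2022.
14. M. Lampis, V. Mitsou. Treewidth with a quantifier alternation revisited. *IPEC*, 2017.
15. N. Leone, P. Rullo, F. Scarcello. Disjunctive stable models: unfounded sets, fixpoint semantics, and computation. *Inf. Comput.* 135, 1997.
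16. G. L. Nemhauser, Z. Ullmann. Discrete dynamic programming and capital allocation. *Management Sci.* 15, 1969.
17. R. Pichler, S. Rümmele, S. Szeider, S. Woltran. Tractable answer-set programming with weight constraints: bounded treewidth is not enough. *TPLP* 14, 2014. arXiv:1204.3040.
18. N. Robertson, P. D. Seymour. Graph minors V: excluding a planar graph. *J. Combin. Theory Ser. B* 41, 1986.

## A Omitted Proofs

### A.1 Proof of Lemma 1 (Non-Recursive Atoms)

Removing atoms from $C$ can only make a body false or decrease its weight. So if $M\setminus C$ contains no head atom of $r$, then $C\models r^M$ and $(M,C)$ passes $r$, because $M$ is a model.

(1)⇒(2). Let $C_0$ be a counterwitness and $U_0=M\setminus C_0$. Choose a strongly connected component $K$ that meets $U_0$ and is not reachable from $U_0\setminus K$. Put $C=M\setminus(U_0\cap K)$. Consider a rule $r$ with a head atom in $U_0\cap K$. Then $B_r^+\cap U_0\subseteq K$, so its body has the same value under $C$ and $C_0$. Since $C\supseteq C_0$, we get $C\models r^M$.

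(2)⇒(3). Only weight rules $r$ with their head in $M\setminus C$ need attention. Every atom of $B_r^+\cap(M\setminus C)$ lies in the same component as the head, and hence belongs to $R_r$. So the modified weight equals the original one.

(3)⇒(1). The modified weight is never smaller than the original one. ∎

### A.2 Proof of Theorem 2 (Edge-Connectivity and Minors)

For a connected graph $G$ with distinct vertices $s,t$, define three numbers.

- $\lambda$ is the largest number of edge-disjoint $s$–$t$ paths.
- $\mu$ is the largest number of vertices outside $S\cup T$ that are adjacent to both $S$ and $T$, over all disjoint connected sets $S\ni s$ and $T\ni t$.
- $\delta$ is the largest $j$ such that $G$ has an $F_j$ minor in which the branch sets of the two poles contain $s$ and $t$, respectively.

If $G$ has no $K_{2,m}$ minor, then $\mu<m$. For such graphs we prove, by induction on the number of vertices,
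$$\lambda\le1+D\mu\delta,\tag{$*$}$$
where $D$ is an integer depending only on $m$. The theorem follows with $d_m=Dm$.

We may assume $\lambda\ge2$. Take two edge-disjoint $s$–$t$ paths, and let $x$ be the first vertex after $s$ on the first path that also lies on the second. Their parts up to $x$ form a cycle through $s$. The rest of the second path joins this cycle to $t$ and meets it only in $x$. Hence $\mu\ge1$ and $\delta\ge1$.

**The auxiliary graph.** Let $K$ be the component of $G-s$ that contains $t$. Let $N$ consist of $t$ and the neighbors of $s$ in $K$. Call the components of $K-N$ *bridges*. All neighbors of a bridge lie in $N$. Define a graph $H$ on $N$ by joining two vertices if they are adjacent in $G$ or adjacent to a common bridge. Then $H$ is connected.

Every spanning tree of $H$ has at most $m$ leaves. Otherwise, its inner vertices and the bridges adjacent to them form a connected set in $G$. This set is adjacent to $m$ leaves other than $t$, and so is $s$. That is a $K_{2,m}$ minor.

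Consequently, $H$ has maximum degree at most $m$ and at most $m$ vertices of degree at most 1. Take a maximal set of vertices of degree at least 3 with pairwise distance at least 3. Their stars are disjoint and extend to a spanning tree, so there are fewer than $m$ of them. Every vertex of degree at least 3 is within distance 2 of this set. Hence there are at most $m(m^2+1)$ such vertices.

Call a vertex of $H$ *special* if its degree is not 2, or if it is $t$ or a neighbor of $t$. The other vertices induce disjoint paths, which we call *threads*. The numbers of special vertices and of threads are bounded in terms of $m$.

Consider the subgraph of $H$ induced by the special vertices and the threads with at most two vertices. Let $B$ be its component containing $t$. Let $u_1v_1,\dots,u_qv_q$ be the edges of $H$ that leave $B$, with $u_i\in B$. Both $|B|$ and $q$ are bounded in terms of $m$. We choose $D$ so that always $|B|+2q\le D$.

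Each $v_i$ is an end of a thread with at least three vertices. Let $w_i$ be the next vertex on this thread. The $v_i$ are distinct, and no $w_i$ is one of them. Neither $u_iv_i$ nor $v_iw_i$ lies in a triangle of $H$. Moreover, $u_i\ne t$, since the neighbors of $t$ are special. So $u_i$, $v_i$ and $w_i$ are all adjacent to $s$ in $G$.

**The pieces.** For an edge $xy$ of $H$ that lies in no triangle, let $P_{xy}$ be the subgraph of $G$ induced by $x$, $y$ and the bridges adjacent to both. These bridges have no further neighbors. The *piece* $P_{xy}$ is connected and smaller than $G$, and we give it the terminals $x,y$. Distinct pieces share only terminals.

For each $i$, let $P_i$ be the one of $P_{u_iv_i}$ and $P_{v_iw_i}$ with the smaller value of $\delta$, breaking ties arbitrarily. Write $(x_i,y_i)$ for $(u_i,v_i)$ or $(v_i,w_i)$ accordingly, and write $\lambda_i,\mu_i,\delta_i$ for the numbers of $P_i$.

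Put $B'=B\cup\{x_1,\dots,x_q\}$. This set is connected in $H$, and the edges of $H$ leaving it are exactly the $x_iy_i$. Let $T$ consist of $B'$ and all bridges whose neighbors lie in $B'$. Then $T$ is connected in $G$, contains $t$, and meets each $P_i$ only in $x_i$. We claim three inequalities.

*First, $\lambda\le|B|+q+\sum_i\lambda_i$.* Follow a path from $t$ to $s$ until it first leaves $T$. Either it uses one of the at most $|B'|$ edges from $B'$ to $s$, or it enters some $P_i$ at $x_i$. In the latter case it must traverse $P_i$ to $y_i$.

*Second, $\sum_i\mu_i\le\mu$.* In each $P_i$, take connected sets $X_i\ni x_i$ and $Y_i\ni y_i$ that attain $\mu_i$. The sets $T\cup\bigcup_iX_i$ and $\{s\}\cup\bigcup_iY_i$ are disjoint and connected. The common neighbors found in the different pieces are distinct and lie outside both sets.

*Third, $\delta_i\le\delta-1$.* Both $P_{u_iv_i}$ and $P_{v_iw_i}$ have an $F_{\delta_i}$ minor with the poles at their terminals. Merge the two branch sets that contain $v_i$. Add $s$ to the branch set of $w_i$. To the branch set of $u_i$, add a path from $u_i$ to $t$ that uses only $B$ and bridges adjacent to at least two vertices of $B$. This path meets the two pieces only in $u_i$. The edge $su_i$ now completes an $F_{\delta_i+1}$ minor with the poles at $s$ and $t$.

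Applying the induction hypothesis to the pieces, we obtain
$$\lambda\le|B|+2q+D\sum_i\mu_i\delta_i\le D+D\mu(\delta-1)\le D\mu\delta .$$
This proves $(*)$. ∎

### A.3 Proof of Proposition 6 (Planar Incidence Graphs)

We reduce from the validity of $\exists x_1\dots x_n\,\forall y\ \psi(x,y)$, where $n\ge1$. Define a Boolean function $f(p,\bar p,y)$, in which $p$ and $\bar p$ are separate vectors of $n$ inputs. Let $f=0$ exactly if all inputs are 0, or if $p_i\ne\bar p_i$ for all $i$ and $\psi(p,y)$ is false.

This function has a polynomial-size circuit made of copy gates and gates $u\wedge v$, $u\vee v$ and $u\wedge\neg v$. Indeed, take a circuit over $\wedge,\vee,\neg$ and replace each $\neg v$ by $o\wedge\neg v$, where $o$ is the disjunction of all inputs. On nonzero inputs nothing changes. On the zero input every gate has value 0, as required. Using copy gates, we may assume that the two inputs of a gate are distinct.

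Draw the circuit with the inputs on a horizontal line, $p_i$ next to $\bar p_i$, and all wires running upwards. There are polynomially many crossings. We remove them by planar crossovers, as in [9]: from $u$ and $v$, compute $d=u\oplus v$, and then $u\oplus d=v$ and $d\oplus v=u$. Each exclusive-or has the planar realization $(u\wedge\neg z)\vee(v\wedge\neg z)$ with $z=u\wedge v$.

A gate $g$ with inputs $u,v$ is described by three clauses, on the variable sets $\{g,u\}$, $\{g,v\}$ and $\{g,u,v\}$. A copy gate needs two clauses on $\{g,u\}$. Draw the binary clauses along the wires. Draw each ternary clause in the angle between the two input wires of its gate, with its edges following these wires. The resulting incidence graph is planar. The all-zero assignment satisfies all clauses, so every clause has a negative literal.

Regard the inputs and gates as atoms. Translate each clause
$$\bigvee_{v\in P}v\ \vee\bigvee_{v\in Q}\neg v$$
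into the disjunctive rule with head $Q$ and positive body $P$. Add the output atom as a fact, and add $\leftarrow\neg v$ for every circuit atom $v$. These are pendant vertices. Below the input line, add
$$\{g_i\}\leftarrow,\qquad\bar p_i\leftarrow g_i,\qquad p_i\leftarrow\neg g_i .$$
The incidence graph remains planar.

The models are the sets $M_x$ that consist of all circuit atoms and of the $g_i$ with $x_i=1$. For $C\subseteq M_x$, give a circuit atom the value 1 if it is absent from $C$. Then $C$ satisfies the reduct exactly if all of the following hold:

- it keeps the chosen $g_i$;
- the values form a correct evaluation of the circuit with output 0;
- $\bar p_i=0$ whenever $x_i=1$, and $p_i=0$ whenever $x_i=0$.

The zero input gives $C=M_x$. The other admissible inputs are exactly those in which $p=x$, $\bar p$ is the complement of $x$, and $\psi(x,y)$ is false. So $M_x$ is an answer set if and only if $\forall y\,\psi(x,y)$ holds. ∎

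### A.4 Proof of Theorem 3 for Treewidth 1 (Binary Weights)

If $I(\Pi)$ is a forest, the dependency digraph is acyclic. By Lemma 1, a model $M$ is then an answer set exactly if every $a\in M$ is *supported* by some rule $r$, meaning that $M\setminus\{a\}\not\models r^M$. This holds exactly if $a\in H_r$, the body of $r$ is true in $M$, and, for a disjunctive rule, $H_r\cap M=\{a\}$.

Label each edge $ar$ as *false*, *true* or *supporting*, where the last label also means that $a$ is true. At an atom, require that all labels are false, or that none is false and at least one is supporting. At a rule, require that the indicated values satisfy it and justify all supporting labels. Such a labeling exists exactly if $\Pi$ has an answer set.

Root each tree and compute bottom-up the feasible labels of each parent edge. At each vertex, we must decide whether its requirement can be met from given lists of labels for its edges. For atoms and optimization rules this is immediate. For the other rules it is polynomial:

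- At a disjunctive rule, either no edge is supporting and some edge satisfies the rule, or exactly one head edge is supporting, which fixes all truth values.
- At a choice rule, either no edge is supporting, or the body is true and the head labels are arbitrary.
- At a weight rule, body edges cannot be supporting. A false or missing head requires body weight below the bound, and a supporting head requires body weight at least the bound. It suffices to minimize or maximize the weight independently on each body edge.

Hence Cons is polynomial on forests, also with binary weights. ∎
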